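# Tight Correlation Gaps for Functions with Summable Cost Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation gap compares the largest expected cost consistent with given marginals to the expected cost under independence. For a non-decreasing function with a cross-monotone, $\beta$-budget-balanced, weakly $\eta$-summable cost-sharing scheme, Agrawal, Ding, Saberi and Ye bounded the gap by $\eta\beta\frac e{e-1}$, and later by $2\beta$. We identify all pairs $(\eta,\beta)$ for which the smaller of these bounds is optimal, and we prove a strictly better bound for every other pair. We determine the worst-case gap exactly for every $\eta$ when $\beta\ge1.148$. For partition distributions, and in the limit of small marginals, we determine it for all $\eta$ and $\beta$. This gives the exact guarantee of random assignment in welfare maximization with identical utilities. For shares that do not depend on an ordering, we replace $e/(e-1)$ by the optimal constant $1/\ln2$.

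## 1 Introduction

In many planning problems a decision $x$ must be fixed before a random demand set $S\subseteq V$ is revealed, and the goal is to minimize $\mathbb E[f(x,S)]$. Often only the marginals $p_i=\mathbb P(i\in S)$ are known. The robust approach, going back to Scarf [10], optimizes against the worst distribution consistent with the data. A simpler approach treats the demands as independent. The loss from doing so is controlled by the *correlation gap*, introduced by Agrawal, Ding, Saberi and Ye [1].

The main theorem of [1] bounds the gap by $\eta\beta\frac e{e-1}$ for non-decreasing functions with an $(\eta,\beta)$-cost-sharing scheme. The journal version [2] obtains $2\beta$ without summability. To our knowledge, the best bound for this class has remained

$$\beta\min\Big\{\eta\,\frac e{e-1},\ 2\Big\}.\tag{1}$$

Later work has refined the gap for special functions, such as matroid rank functions [5], or has relaxed independence to pairwise independence [7, 8].

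Submodular functions attain (1) at $\eta=\beta=1$ [1]. We ask what the true bound is for the other parameters. Our results are as follows.

* *An improved upper bound.* The bound (1) is optimal exactly when $\eta\le1$, or when $\eta\ge2-\ln2$ and $\eta\beta\ge3/2$. We strictly improve it everywhere else.
* *Matching lower bounds.* Our bound is exact whenever $\beta\ge 3/(4-2\ln2)\approx1.148$, or $\eta\beta\ge3/2$, or $\eta\le1$.
* *An exact formula for welfare maximization.* For partition distributions, and in the limit of small marginals, we find the worst-case gap for all parameters.
* *A smaller constant for conventional schemes.* If the shares do not depend on an ordering, the gap is at most $\beta\min\{\eta/\ln2,2\}$. This is exact when $\eta\beta\ge1+\ln2$.

For arbitrary marginals, our upper and lower bounds need not coincide in the remaining region, where $\eta>1$, $\beta<3/(4-2\ln 2)$ and $\eta\beta<3/2$. We leave the exact value there open.

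Section 2 defines the gap, and Section 3 states the main theorems and their consequences. Section 4 proves them. Section 5 treats order-independent shares.

## 2 Correlation Gap

Fix a decision $x$ and write $f(S)$ for $f(x,S)$. For an instance $(f,V,\{p_i\})$ with $V$ finite, let $\mathcal I$ be the expectation of $f$ under the product distribution. Let $\mathcal L$ be the largest expectation over all distributions with marginals $\{p_i\}$. The *correlation gap* is $\mathcal L/\mathcal I$. We assume $\mathcal I>0$, since otherwise $\mathcal L=0$ as well.

Suppose the gap is at most $\kappa$ for every $x$, and let $x_I$ minimize $\mathcal I(x)$. Then, as observed in [1], every decision $x$ satisfies

$$\mathcal L(x_I)\le\kappa\,\mathcal I(x_I)\le\kappa\,\mathcal I(x)\le\kappa\,\mathcal L(x).\tag{2}$$

A partition $A_1,\dots,A_K$ of $V$ defines a distribution that picks each block with probability $1/K$. Its *partition gap* is $\frac1K\sum_kf(A_k)$ divided by the value of $\mathcal I$ for marginals $p_i=1/K$. The partition gap is at most the correlation gap for these marginals.

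## 3 The gap of functions with cost-sharing schemes

We use the definitions of [1], written in terms of ordered sets. Write $W\sqsubseteq W'$ if $W$ is obtained from the ordered set $W'$ by deleting elements. Let $W_{\le i}$ be the prefix of $W$ ending at $i$. A scheme assigns a share $\chi(i,W)\ge0$ to each $i\in W$. Put

$$\mathrm{Tot}(W)=\sum_{i\in W}\chi(i,W),\qquad \mathrm{Inc}(W)=\sum_{i\in W}\chi(i,W_{\le i}).$$

We call $\chi$ an *$(\eta,\beta)$-scheme* for $f$ if the following hold for all ordered sets.

1. *Budget balance:* $f(W)/\beta\le\mathrm{Tot}(W)\le f(W)$.
2. *Cross-monotonicity:* $\chi(i,W')\le\chi(i,W)$ whenever $i\in W\sqsubseteq W'$.
3. *Weak summability:* $\mathrm{Inc}(W)\le\eta f(W)$.

Cross-monotonicity gives $\mathrm{Tot}\le\mathrm{Inc}$. A nonzero $f$ therefore forces $\beta\ge1$ and $\theta:=\eta\beta\ge1$, and we assume both. Let $\kappa(\eta,\beta)$ be the supremum of the correlation gap over all instances in which $f$ is non-decreasing and has an $(\eta,\beta)$-scheme.

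Our bounds involve two functions on $[1,\infty)$. Define $\Gamma$ by

$$\eta_\tau=1+\frac{1-\tau}{e^\tau-1},\qquad \Gamma(\eta_\tau)=\frac{e^\tau}{e^\tau-1}\qquad(0<\tau\le1).$$

Define $\Lambda$ on $[1,3/2]$ by

$$\theta_\sigma=1+\frac{1-\sigma}{e^\sigma+1-\sigma},\qquad \Lambda(\theta_\sigma)=1+\frac1{e^\sigma-\sigma}\qquad(0\le\sigma\le1),$$

and put $\Lambda(\theta)=2$ for $\theta\ge3/2$.

Both $\eta_\tau$ and $\theta_\sigma$ are strictly decreasing in their parameters. So $\Gamma$ and $\Lambda$ are well defined, continuous and non-decreasing, and both equal $e/(e-1)$ at $1$. They first reach $2$ at $\eta^*=2-\ln2$ and at $3/2$, respectively. Let $\beta^*=3/(2\eta^*)=1.1477\ldots$

**Theorem 1.**

*(i) If $\eta\le1$, then $\kappa(\eta,\beta)=\eta\beta\frac e{e-1}$.*

*(ii) If $\eta\ge1$, then*
$$\beta\min\{\Gamma(\eta),\Lambda(\eta\beta)\}\ \le\ \kappa(\eta,\beta)\ \le\ \beta\min\{\Gamma(\eta),2\}.$$
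*The two sides are equal whenever $\beta\ge\beta^*$ or $\eta\beta\ge3/2$.*

*(iii) If $\eta\beta<3/2$ and $\sigma=(3-2\eta\beta)/4$, then $\kappa(\eta,\beta)\le\beta\big(1+\frac1{e^\sigma-\sigma}\big)<2\beta$.*

For $\tau<1$ we have $\Gamma(\eta_\tau)/\eta_\tau=1/(1-\tau e^{-\tau})<e/(e-1)$. Hence (ii) strictly improves (1) for $1<\eta<\eta^*$. Part (iii) strictly improves it when $\eta\ge\eta^*$ and $\eta\beta<3/2$. In all other cases, the theorem shows that (1) is optimal.

The lower bound in (ii) is the exact answer in two natural settings.

**Theorem 2.** *Let $\eta\ge1$, and consider non-decreasing functions with an $(\eta,\beta)$-scheme.*

*(i) The supremum of the partition gap is $\beta\min\{\Gamma(\eta),\Lambda(\eta\beta)\}$.*

*(ii) If all $p_i\le\rho$, the correlation gap is at most $\beta\min\{\Gamma(\eta),\Lambda(\eta\beta+\rho)\}$. As $\rho\to0$, its supremum over these instances tends to the value in (i).*

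Some rounded values follow.

| $\eta$ | 1 | 1.1 | 1.2 | 1.25 | 1.4 | 1.5 |
|---|---|---|---|---|---|---|
| Earlier bound (1), divided by $\beta$ | 1.582 | 1.740 | 1.898 | 1.977 | 2 | 2 |
| Exact $\kappa/\beta$ for $\beta\ge\beta^*$ | 1.582 | 1.730 | 1.864 | 1.929 | 2 | 2 |
| Exact partition gap for $\beta=1$ | 1.582 | 1.724 | 1.839 | 1.886 | 1.981 | 2 |

### 3.1 Robust stochastic optimization

**Corollary 1.** *Suppose every $f(x,\cdot)$ is non-decreasing and has an $(\eta,\beta)$-scheme. Then an optimal decision for independent demands is a $\kappa(\eta,\beta)$-approximation for the robust problem. No smaller factor holds for the whole class.*

*Proof.* The guarantee is (2). For the converse, offer two decisions. The first has a cost function whose gap is close to $\kappa(\eta,\beta)$. The second has an additive cost whose mean is slightly above the first decision's $\mathcal I$. This mean does not depend on correlations, and charging each element $\min\{\eta,1\}$ times its weight is an $(\eta,\beta)$-scheme. The independent model selects the first decision and loses a factor close to $\kappa(\eta,\beta)$. ∎

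### 3.2 Welfare maximization

Suppose $K$ players have the same utility function $f$. Giving each good independently to a uniformly random player yields expected welfare $K\mathcal I$. Theorem 2(i) therefore has the following consequence.

**Corollary 2.** *For identical non-decreasing utilities with an $(\eta,\beta)$-scheme, where $\eta\ge1$, the worst-case approximation factor of random assignment is exactly*
$$\frac1{\beta\min\{\Gamma(\eta),\Lambda(\eta\beta)\}}.$$

## 4 Proof of Theorems 1 and 2

The upper bounds use summability in two ways. Applying it to the independent sample gives $\Gamma$. Applying it to the sample with a correlated set inserted in the middle gives $\Lambda$. We carry out the second argument first for partitions and then for general instances. Finally, we construct instances that match both bounds.

Unless stated otherwise, $\ell=\mathcal L/\beta$, and $T$ is drawn from a worst-case distribution independently of all other randomness.

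### 4.1 Summability on the sample

We use the exponential clocks that Calinescu, Chekuri, Pál and Vondrák [3] applied to submodular functions. The additional observation is that the expected total share never exceeds $\mathcal I$, even after the incremental shares have passed it.

**Lemma 1.** *For every $\tau\in[0,1]$, we have $(2-\tau-e^{-\tau})\,\ell\le(\eta+1-\tau)\,\mathcal I$.*

*Proof.* Let each $i$ arrive at an independent exponential time of rate $p_i$. Let $W_t$ list the arrivals up to time $t$ in order of arrival. Put $U(t)=\mathbb E\,\mathrm{Tot}(W_t)$ and $J(t)=\mathbb E\,\mathrm{Inc}(W_t)$.

For $t\le1$ we have $\mathbb P(i\in W_t)\le p_i$, so $\mathbb Ef(W_t)\le\mathcal I$. Consequently

$$U(t)\le\min\{J(t),\mathcal I\},\qquad J(1)\le\eta\,\mathcal I.$$

Write $W_ti$ for $W_t$ with $i$ appended. The arrival of $i$ increases $\mathrm{Inc}$ by $\chi(i,W_ti)$, so

$$J'(t)=\sum_ip_i\,\mathbb E\big[\mathbf 1_{i\notin W_t}\,\chi(i,W_ti)\big].$$

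Append $T\setminus W_t$ to $W_t$. Monotonicity, budget balance and cross-monotonicity give

$$f(T)/\beta\le\mathrm{Tot}(W_t)+\sum_{i\in T\setminus W_t}\chi(i,W_ti).$$

Taking expectations yields $\ell\le U(t)+J'(t)$.

On $[0,\tau]$ we use $U\le J$ and $J(0)=0$ to get $J(\tau)\ge(1-e^{-\tau})\ell$. On $[\tau,1]$ we use $U\le\mathcal I$. Together these give

$$\eta\,\mathcal I\ge J(1)\ge(1-e^{-\tau})\ell+(1-\tau)(\ell-\mathcal I).\qquad∎$$

Taking $\tau=1$ recovers the theorem of [1]. For $\eta\ge1$, choose $\tau$ with $\eta_\tau=\eta$. Since $\eta_\tau+1-\tau=(2-\tau-e^{-\tau})/(1-e^{-\tau})$, we obtain

$$\mathcal L\le\beta\,\Gamma(\eta)\,\mathcal I.\tag{3}$$

### 4.2 Summability after an insertion

Summability limits how much of its share a prefix can lose to later elements.

**Lemma 2.** *If $X$ is a prefix of $W$, then $\sum_{i\in X}\chi(i,W)\ge\mathrm{Tot}(X)-(\theta-1)f(W)/\beta$.*

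*Proof.* By summability, cross-monotonicity and budget balance, in that order,

$$\frac{\theta f(W)}\beta\ge\mathrm{Inc}(W)\ge\mathrm{Tot}(X)+\sum_{i\in W\setminus X}\chi(i,W)\ge\mathrm{Tot}(X)+\frac{f(W)}\beta-\sum_{i\in X}\chi(i,W).\qquad∎$$

The next lemma solves the inequalities that an insertion produces.

**Lemma 3.** *Let $\sigma\in[0,1]$, $g\ge\ell$ and $c\ge0$. Let $q$ be integrable on $[0,1]$, and put $Q(s)=\int_0^sq$. Suppose that for all $s\in(0,1)$,*

$$c+Q(s)+q(s)\ge\ell-(\theta_\sigma-1)g,\tag{4}$$
$$c+Q(1)+q(s)\ge g.\tag{5}$$

*Then $Q(1)+c/(2-\sigma)\ge\ell/\Lambda(\theta_\sigma)$.*

*Proof.* Put $y=e^\sigma+1-\sigma$ and $\varepsilon=\theta_\sigma-1=(1-\sigma)/y$. Multiply (4) by $e^{s-\sigma}$ and integrate over $[0,\sigma]$. Integrate (5) over $[\sigma,1]$. The results are

$$Q(\sigma)\ge(1-e^{-\sigma})(\ell-\varepsilon g-c),\qquad Q(1)-Q(\sigma)\ge(1-\sigma)(g-c-Q(1)).$$

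Add these inequalities. The coefficient of $g$ is non-negative because $\varepsilon\le1-\sigma$, so we may replace $g$ by $\ell$. The coefficient of $-c$ is $2-\sigma-e^{-\sigma}\le1$. Thus

$$(2-\sigma)Q(1)+c\ge\big[(1-\varepsilon)(1-e^{-\sigma})+1-\sigma\big]\ell=(2-\sigma)\frac{y-1}y\,\ell.$$

The equality uses $1-\varepsilon=e^\sigma/y$ and $e^\sigma-1=y-(2-\sigma)$. Finally, $y/(y-1)=\Lambda(\theta_\sigma)$. ∎

To verify (4) and (5), we compare the share of an inserted element with its share when sampled. Comparisons of this kind appear in [2] and in boosted sampling [4].

**Lemma 4.** *If $\theta\le3/2$, every partition gap is at most $\beta\Lambda(\theta)$.*

*Proof.* In this proof, let $\ell=\frac1{\beta K}\sum_kf(A_k)$. Order the blocks uniformly at random, with a fixed order inside each block. Let $W$ be the independent sample, listed in the resulting order.

For $s\in(\frac{j-1}K,\frac jK]$, let $T$ be the $j$th block in this order, and put

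$$q(s)=K\,\mathbb E\sum_{i\in W\cap T}\chi(i,W)=\mathbb E\sum_{i\in T}\chi(i,W\cup\{i\}).$$

Then $Q(1)=\mathbb E\,\mathrm{Tot}(W)\le\mathcal I$. The number $g=\mathbb Ef(W\cup T)/\beta$ is at least $\ell$. It does not depend on $j$, because $T$ is a uniformly random block for every $j$.

Consider the expected shares in $W\cup T$. By cross-monotonicity, $T$ pays at most $q(s)$, the elements before $T$ pay at most $Q(s)$, and all elements outside $T$ together pay at most $Q(1)$. Budget balance now gives (5) with $c=0$.

The prefix $X$ ending with $T$ has $\mathrm{Tot}(X)\ge f(T)/\beta$. So Lemma 2 gives (4) with $c=0$ and $\theta_\sigma=\theta$. Apply Lemma 3. ∎

The split operation of [1] preserves only a restricted form of cross-monotonicity, so we treat general instances directly.

**Lemma 5.** *Every instance satisfies $\mathcal L\le2\beta\mathcal I$. Moreover, let $\rho,\sigma\in[0,1]$ satisfy $\theta+\rho\le\theta_\sigma$. If all $p_i\le\rho$, or if $\rho=\sigma$, then $\mathcal L\le\beta\Lambda(\theta_\sigma)\mathcal I$.*

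*Proof.* Fix any $\rho\in[0,1]$. Call $i$ *heavy* if $p_i>\rho$, and *light* otherwise. Give the light elements independent uniform labels in $[0,1]$. List the independent sample $W$ with its heavy elements first, in a fixed order, followed by its light elements in order of label.

For light $i$, let $W^{i,s}$ be obtained from $W$ by deleting $i$, if present, and inserting it with label $s$. Put

$$q(s)=\sum_{i\text{ light}}p_i\,\mathbb E\chi(i,W^{i,s}),\qquad z=\sum_{i\text{ heavy}}p_i\,\mathbb E\chi(i,W\cup\{i\}).$$

In expectation, the heavy elements of $W$ pay $z$, and the light elements with label below $s$ pay $Q(s)$. Hence $z+Q(1)\le\mathcal I$.

Fix $s\in(0,1)$ and form $W'\sqsupseteq W$ by inserting $T\setminus W$. Heavy elements take their fixed positions. Light elements receive label $s$, with ties broken in a fixed order. The number $g=\mathbb Ef(W')/\beta\ge\ell$ does not depend on $s$.

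By cross-monotonicity and independence, the inserted light elements pay at most $q(s)$ in expectation. The inserted heavy elements pay at most

$$\sum_{i\text{ heavy}}p_i(1-p_i)\,\mathbb E\chi(i,W\cup\{i\})\le(1-\rho)z.$$

Budget balance therefore gives (5) with $c=(2-\rho)z$. For $\rho=0$ we have $q=0$, so $\ell\le2z\le2\mathcal I$. This is the bound of [2].

Let $X$ consist of the heavy elements of $W'$ and its light elements with label below $s$. Let $B$ consist of the inserted light elements. Then $XB$ is a prefix of $W'$, and its expected share in $W'$ is at most $c+Q(s)+q(s)$.

Condition on $X$ and $T$, and let $B^+$ be $T\setminus X$ in the tie-breaking order. Each $i\in B^+$ is light, and it belongs to $B$ with probability $(1-p_i)/(1-sp_i)\ge1-\rho$. Since $XB\sqsubseteq XB^+$,

$$\mathbb E[\mathrm{Tot}(XB)\mid X,T]\ge(1-\rho)\,\mathrm{Tot}(XB^+)\ge(1-\rho)f(T)/\beta.$$

Lemma 2 now gives

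$$c+Q(s)+q(s)\ge(1-\rho)\ell-(\theta-1)g\ge\ell-(\theta_\sigma-1)g,$$

which is (4). Under either hypothesis of the lemma, $c/(2-\sigma)=z$. Lemma 3 then yields $\mathcal I\ge\ell/\Lambda(\theta_\sigma)$. ∎

### 4.3 Tight instances

As in the lower bounds of [1, 6], the correlated set is a whole block, while the independent sample is scattered over many blocks. To make Lemma 1 tight, the cost of a scattered set should first grow like $1-e^{-t}$ and then stay constant.

Let $\delta\in(0,1)$ and $\lambda=1-\delta$. Take integers with either $0\le n_0<n_1<n_2$ or $n_0=n_1=n_2=0$. Put $r=\lambda^{n_1}$, and assume

$$\lambda^{n_1-n_0}+\delta r(n_2-n_0)=1.\tag{6}$$

For integers $u\ge0$, define

$$a(u)=\begin{cases}\lambda^u,&u\le n_1,\\ r,&n_1\le u\le n_2,\\ r\lambda^{u-n_2},&u\ge n_2.\end{cases}$$

Let $V$ consist of $K$ blocks $A_k$, each of size $m=\lfloor1/\delta\rfloor+1$. Let $t(S)$ be the number of blocks that $S$ meets. Define

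$$\pi(S)=\prod_k\big(1-\delta(|S\cap A_k|-1)^+\big),\qquad f(S)=\pi(S)\big(1-a(t(S))\big)+\beta\big(1-\pi(S)\big).\tag{7}$$

The function $\beta-f=\pi\cdot(\beta-1+a(t))$ is a product of non-negative, non-increasing functions. So $f$ is non-decreasing.

**Lemma 6.** *Suppose that $\eta\ge1$,*
$$\delta r(n_2-n_1)\le(\eta-1)(1-r),\qquad\text{and}\qquad\delta r(n_2-n_0)\le\eta\beta-1.$$
*Then the function (7) has an $(\eta,\beta)$-scheme.*

The scheme is constructed in Appendix A.

To estimate the partition gap, note that $\pi(A_k)\le\delta$. Also, the independent sample $S$ contains two elements of a common block with probability at most $m^2/K$. Taking $K=m^3$, we get

$$f(A_k)\ge\beta(1-\delta),\qquad \mathcal I\le\mathbb E[1-a(|S|)]+\beta/m.\tag{8}$$

Here $|S|$ has mean $m$ and variance at most $m$.

**Lemma 7.** *There are instances with an $(\eta,\beta)$-scheme and arbitrarily large $K$ whose partition gaps approach $\beta\min\{\Gamma(\eta),\Lambda(\theta)\}$ if $\eta>1$, and $\theta\frac e{e-1}$ if $\eta\le1$.*

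*Proof.* Suppose first that $\eta>1$. Fix $\gamma$ with $\frac e{e-1}<\gamma<\min\{\Gamma(\eta),\Lambda(\theta)\}$. Choose $\sigma\in(0,1)$ with $\Lambda(\theta_\sigma)=\gamma$, and put $\tau=\ln(e^\sigma+1-\sigma)>\sigma$. Then $\Gamma(\eta_\tau)=\gamma$ as well. It follows that $\eta_\tau<\eta$ and $\theta_\sigma<\theta$.

For large $M$, set $n_0=\lfloor\sigma M\rfloor$ and $n_1=\lfloor\tau M\rfloor$. Condition (6) is equivalent to

$$n_2=n_0+\frac{\lambda^{-n_1}-\lambda^{-n_0}}\delta=n_0+\sum_{j=n_0+1}^{n_1}(1-\delta)^{-j}.$$

The right side exceeds $n_1$, and its derivative in $\delta$ is $\Omega(M^2)$. So it is an integer for some $\delta=1/M+O(1/M^2)$. With this choice, as $M\to\infty$,

$$\delta n_0\to\sigma,\qquad\delta n_1\to\tau,\qquad r\to e^{-\tau},\qquad\delta n_2\to\sigma+e^\tau-e^\sigma=1.$$

Hence $\delta r(n_2-n_1)/(1-r)\to\eta_\tau-1$ and $\delta r(n_2-n_0)\to\theta_\sigma-1$. So Lemma 6 applies for large $M$.

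Since $1-a(u)\le1-r+\delta(u-n_2)^+$, inequality (8) gives

$$\mathcal I\le1-r+\delta\sqrt m+\delta|m-n_2|+\beta/m\ \longrightarrow\ 1-e^{-\tau}=1/\gamma.$$

The partition gap is therefore at least $\beta\gamma-o(1)$.

Now suppose that $\eta\le1$. Take $n_0=n_1=n_2=0$, and use (7) with $\theta$ in place of $\beta$. Lemma 6 gives a $(1,\theta)$-scheme. Multiplying its shares by $\eta$ gives an $(\eta,\beta)$-scheme. By (8) and Jensen's inequality, $\mathcal I\le1-\lambda^m+\theta/m$. This tends to $1-1/e$ as $\delta\to0$, while $f(A_k)\to\theta$. ∎

*Proof of Theorem 1.* The lower bounds follow from Lemma 7. The upper bound in (i) is Lemma 1 with $\tau=1$. The upper bound in (ii) follows from (3) and Lemma 5. The two sides of (ii) agree when $\theta\ge3/2$, since then $\Lambda(\theta)=2$. Appendix B shows that they agree when $\beta\ge\beta^*$.

For (iii), the inequality $e^\sigma+1-\sigma\le2+\sigma$ gives

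$$\theta_\sigma\ge1+\frac{1-\sigma}{2+\sigma}\ge\frac32-\sigma=\theta+\sigma.$$

Apply Lemma 5 with $\rho=\sigma$. ∎

*Proof of Theorem 2.* The bounds $\beta\Gamma(\eta)$ and $2\beta$ hold for all instances. If $\theta\le3/2$, Lemma 4 gives the remaining upper bound in (i). If $\theta+\rho\le3/2$, Lemma 5 with $\theta_\sigma=\theta+\rho$ gives the remaining upper bound in (ii). Lemma 7 supplies matching instances with arbitrarily small marginals, and the limit in (ii) follows from the continuity of $\Lambda$. ∎

## 5 Order-independent cost shares

In the conventional definition of summability, due to Roughgarden and Sundararajan [9], the share $\chi(i,W)$ depends only on the set underlying $W$. This restriction lowers the constant.

**Theorem 3.** *If $f$ is non-decreasing and has an order-independent $(\eta,\beta)$-scheme, its correlation gap is at most $\beta\min\{\eta/\ln2,\,2\}$. This is best possible whenever $\eta\beta\ge1+\ln2$.*

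*Proof.* Discard the elements with $p_i=0$. Let each remaining $i$ arrive at an independent uniform time in $[0,1/p_i]$, and let $W_t$ list the arrivals up to time $t\le1$. Then $W_1$ is the independent sample. Put $q(t)=\sum_ip_i\,\mathbb E\chi(i,W_t\cup\{i\})$. Since the shares ignore the order,

$$\mathbb E\,\mathrm{Tot}(W_t)=t\,q(t),\qquad\mathbb E\,\mathrm{Inc}(W_1)=\int_0^1q(t)\,dt.$$

Appending $T$ as in Lemma 1 gives $\ell\le(1+t)q(t)$. Therefore $\eta\mathcal I\ge\ell\ln2$ and $\mathcal I\ge q(1)\ge\ell/2$.

For tightness, take $K$ blocks of size $m$. Put

$$\mu(S)=\max_k|S\cap A_k|/m,\qquad\nu(S)=|S|/m-\mu(S).$$

Adding an element raises exactly one of $\mu,\nu$ by $1/m$. So the shares $\chi(i,S)=\frac1{m(1+\min\{\nu,1\})}$ are cross-monotone, and in every order

$$\mathrm{Tot}=\frac{\mu+\nu}{1+\min\{\nu,1\}},\qquad\mathrm{Inc}\le H:=\mu+\int_0^\nu\frac{dy}{1+\min\{y,1\}}.$$

Because $\mu\le1$, the function $\mathrm{Tot}$ is non-decreasing and at least $\mu$.

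We claim that $H\le(1+\ln2)\mathrm{Tot}$. For $\nu\le1$, both sides are affine in $\mu$. The claim is immediate at $\mu=1$, and at $\mu=0$ it follows from $(1+\nu)\ln(1+\nu)\le2\nu\ln2$. For $\nu\ge1$, both $H$ and $\mathrm{Tot}$ grow at rate $1/2$ in $\nu$, so the claim persists.

Set $f=\max\{\mathrm{Tot},\,H/\eta,\,\beta\mu\}$. This function is non-decreasing. If $\eta\beta\ge1+\ln2$, then $\mathrm{Tot}\le f\le\beta\,\mathrm{Tot}$ and $\mathrm{Inc}\le\eta f$. Each block has $f(A_k)\ge\beta$.

Take $p_i=1/K$ with $K=m^3$, and let $m\to\infty$. For the independent sample, $(\mu,\nu)\to(0,1)$ in $L^1$. Since $f$ is Lipschitz in $(\mu,\nu)$, we get $\mathcal I\to\max\{1/2,(\ln2)/\eta\}$. ∎

## Appendix A: Construction of the cost-sharing scheme

We prove Lemma 6. The shares will be expected payments under a random marking of elements.

**Two sequences.** Define

$$b(u)=\begin{cases}r\lambda^{u-n_0},&u\le n_0,\\ r,&n_0\le u\le n_2,\\ a(u),&u\ge n_2.\end{cases}$$

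Both $a$ and $b$ are non-increasing. Also $b\le a$, with equality for $u\ge n_1$, and $b(u)\ge r$ for $u\le n_2$.

Put $\bar a(u)=\delta\sum_{j<u}a(j)$, and define $\bar b$ in the same way. The quantity $\bar a+a$ is unchanged along a geometric step of $a$, and it increases by $\delta r$ along a constant step. The same holds for $\bar b+b$. Using (6) for the value $b(0)$, we obtain

$$\bar a(u)+a(u)=1+\delta r(\min\{u,n_2\}-n_1)^+,\qquad\bar b(u)+b(u)=1-\delta r\,w(u),\tag{9}$$

where $w(u)=(n_2-\max\{u,n_0\})^+$. The two expressions in (9) differ by $\delta r\,d(u)$, where

$$d(u)=w(u)+(\min\{u,n_2\}-n_1)^+\le n_2-n_0.$$

**Marks and rates.** In an ordered set $W$, call the first element of each block a *leader*, and the other elements *followers*. Let $Z$ be any set of followers, whose members we call *marks*. An element is *shadowed* if a mark from a different block precedes it. It is *active* if it is a leader or is shadowed.

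Let $v$ and $N$ be the numbers of shadowed and active elements. Let $u_i$, $v_i$ and $N_i$ be the numbers of leaders, shadowed elements and active elements strictly before $i$. Put

$$h(v,N)=\big(\min\{n_2-n_0-v,\ n_2-N\}\big)^+,\qquad\psi=\frac{h(v,N)}{h(v,N)+\max\{v,N-n_1\}},$$

with $\psi=0$ when $h(v,N)=0$. The *rate* of $i$ is

$$R(i;W,Z)=\begin{cases}r\cdot\mathbf 1[h(v_i,N_i)>0],&i\text{ shadowed},\\ \psi\,a(u_i)+(1-\psi)\,b(u_i),&\text{otherwise}.\end{cases}$$

**Property 1.** *Let $i\in W\sqsubseteq W'$ and $Z\subseteq Z'$. Then $R(i;W',Z')\le R(i;W,Z)$. If $i$ is shadowed in $(W',Z')$, then also $R(i;W',Z')\le b(u_i)$, where $u_i$ is computed in $W$.*

*Proof.* The count $u_i$ is the number of blocks met before $i$, so it cannot decrease. Shadowed elements stay shadowed, so $v$ and $v_i$ cannot decrease.

Map each shadowed element of $W$ to itself, and each unshadowed leader to the leader of its block in $W'$. That leader is either the same element or an earlier element outside $W$. The map is thus an injection of active elements into active elements, and it moves nothing later. So $N$ and $N_i$ cannot decrease either.

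It follows that $\psi$ and $h(v_i,N_i)$ cannot increase. This proves the first assertion when $i$ is shadowed in both configurations or in neither.

Suppose $i$ is shadowed in $(W',Z')$ and has positive rate there. Then $u_i\le u_i'\le N_i'<n_2$, so its rate $r$ is at most $b(u_i)$. This proves the second assertion. It also settles the remaining case of the first, because an unshadowed element has rate at least $b(u_i)$. ∎

**The shares.** Independently in each block, mark at most one follower, choosing each with probability $\delta$. This is possible because $\delta(m-1)\le1$. Note that $\mathbb P(Z=\emptyset)=\pi(W)$.

Given $Z$, an active element pays $\delta R$, an unshadowed mark pays $R$, and every other element pays nothing. Let $\chi(i,W)$ be the expected payment of $i$.

The marking is consistent under deletion. If $W\sqsubseteq W'$, every follower of $W$ is a follower of $W'$. Restricting the random marks of $W'$ to the followers of $W$ gives the correct distribution for $W$.

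**Cross-monotonicity.** Fix $i$, and let $Z_-$ be the set of marks outside its block. Whether $i$ is active depends only on $W$ and $Z_-$. An inactive $i$ is marked with conditional probability $\delta$. Hence

$$\chi(i,W)=\delta\,\mathbb E\,R(i;W,Z^i),\qquad Z^i=\begin{cases}Z,&i\text{ active},\\ Z_-\cup\{i\},&i\text{ inactive}.\end{cases}$$

For $i\in W\sqsubseteq W'$, couple $Z$ and $Z'$ by restriction. We check that $R(i;W',Z'^{\,i})\le R(i;W,Z^i)$ in every outcome.

* *The element $i$ is active in both configurations, or inactive in both.* Then $Z^i\subseteq Z'^{\,i}$, and Property 1 applies.
* *It is inactive in $W$ and active in $W'$.* It is a follower in both, so it is shadowed in $W'$. Property 1 gives $R(i;W',Z')\le b(u_i)\le R(i;W,Z^i)$.
* *It is active in $W$ and inactive in $W'$.* Then $i$ is a leader in $W$, so any mark of $Z$ in its block comes after $i$. Since $i\in Z'^{\,i}$, adding that mark to $Z'^{\,i}$ shadows no new element and changes no rate. The enlarged set contains $Z=Z^i$, so Property 1 applies.

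**Budget balance.** Fix an outcome $Z$. Let $s$ be the number of leaders before the first mark, or the number of all leaders if $Z=\emptyset$. Leaders after the first mark are shadowed, so $N=s+v$ and $h(v,N)=(w(s)-v)^+$.

If $h(v,N)>0$, then $s<n_2$, and the denominator of $\psi$ equals $w(s)+(s-n_1)^+=d(s)$. Thus $\psi\,d(s)=h(v,N)$ in all cases. By (9),

$$\psi\big(\bar a(s)+a(s)\big)+(1-\psi)\big(\bar b(s)+b(s)\big)=1-\delta r\min\{v,w(s)\}.\tag{10}$$

Suppose $Z\ne\emptyset$. The first mark is the only unshadowed mark. Together with the $s$ leaders before it, it pays the left side of (10). A shadowed element $i$ has $N_i=s+v_i$, so it pays $\delta r$ exactly when $v_i<w(s)$. The shadowed elements therefore pay $\delta r\min\{v,w(s)\}$, and the total payment is $1$.

Suppose $Z=\emptyset$. Then $v=0$ and $s=t:=t(W)$. Either $t<n_1$ and $\psi=1$, or $a(t)=b(t)$. In both cases, (10) shows that the leaders pay $1-a(t)$ in total.

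Taking expectations gives

$$\mathrm{Tot}(W)=\pi(W)(1-a(t))+1-\pi(W).$$

By (7), this lies between $f(W)/\beta$ and $f(W)$.

**Summability.** Use the same marks for all prefixes of $W$. Whether $i$ is a leader, is marked or is shadowed is the same in $W_{\le i}$ as in $W$. So are the counts $u_i$, $v_i$ and $N_i$. Every unshadowed rate is at most $a(u_i)$.

If $Z=\emptyset$, the incremental payments sum to at most

$$\bar a(t)=1-a(t)+\delta r(\min\{t,n_2\}-n_1)^+\le\eta\,(1-a(t)).$$

Indeed, the term with the positive part vanishes for $t\le n_1$. For $t>n_1$, it is at most $(\eta-1)(1-r)\le(\eta-1)(1-a(t))$.

If $Z\ne\emptyset$, they sum to at most

$$\bar a(s)+a(s)+\delta r\,w(s)=1+\delta r\,d(s)\le1+\delta r(n_2-n_0)\le\eta\beta.$$

Taking expectations and comparing with (7) gives $\mathrm{Inc}(W)\le\eta f(W)$. This proves Lemma 6. ∎

## Appendix B: Comparison of $\Gamma$ and $\Lambda$

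We show that $\Lambda(\eta\beta)\ge\min\{\Gamma(\eta),2\}$ whenever $\eta\ge1$ and $\beta\ge\beta^*$. If $\eta\ge\eta^*$, then $\eta\beta\ge3/2$ and $\Lambda(\eta\beta)=2$.

Otherwise, write $\eta=\eta_\tau$ and $y=e^\tau\in(2,e]$. Choose $\sigma\in(0,1]$ with $y=e^\sigma+1-\sigma$. Then $\Lambda(\theta_\sigma)=\Gamma(\eta)$, so it suffices to prove $\theta_\sigma\le\beta^*\eta$.

If $\sigma\ge0.7$, then $\theta_\sigma\le1+0.3/2.3<\beta^*$, which is enough.

Now let $\sigma\le0.7$. As a function of $y\in[2,e]$, we have $\eta=1+(1-\ln y)/(y-1)$, and

$$-\frac{d\eta}{dy}=\frac1{y(y-1)}+\frac{1-\ln y}{(y-1)^2}\le\frac32-\ln2<0.81.$$

Also $y-2=e^\sigma-1-\sigma\le(e-2)\sigma^2$. Hence

$$\eta\ge\eta^*-0.81(e-2)\sigma^2\ge\eta^*(1-0.45\sigma^2)\ge\eta^*(1-\sigma/3).$$

It follows that $\theta_\sigma\le1+\frac{1-\sigma}2=\frac32(1-\sigma/3)\le\beta^*\eta$. ∎
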